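# How noise affects the Hessian spectrum when the spectrum has no gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient noise moves a network along its valley of minima. Existing descriptions of this motion let every curved direction equilibrate first, which cannot happen in a wide network whose Hessian eigenvalues follow a power law. We find the small-noise limit for such spectra, in models with a finite-dimensional body and a wide linear readout. If the eigenvalues decay like $(\mathcal W/i)^{1/p}$, isotropic noise at temperature $T$ acts in time $T^{-1/(1+p)}$ instead of $T^{-1}$. The limit is deterministic and has long memory. It lowers the prefactor $\mathcal W$ of the power law, and it can raise the determinant. For noise with covariance $H^\alpha$, the familiar regularizer $\operatorname{tr}H^\alpha$ survives when $\alpha>p$ and gives way to $\mathcal W$ when $\alpha<p$. For a kernel readout, $\mathcal W$ measures the Rényi entropy of the hidden representation, so noise provably compresses that representation.

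## 1 Introduction

An overparameterized network has a whole valley of minima, and the noise in its optimizer helps decide where in the valley training ends. One would like to know which property of a minimum the noise selects.

Wei & Schwab (2019) argued that noise aligned with the Hessian $H$ lowers its trace, that isotropic noise lowers its determinant, and that other covariances lower other spectral functions. Blanc et al. (2020) found a related regularizer for label noise. Li et al. (2022), building on Katzenberger (1991), proved a limit theorem for any fixed finite-dimensional valley. For isotropic noise their limit is a diffusion on the time scale $1/T$, with a log-determinant drift. Damian et al. (2021) and Larsson (2026) study more degenerate landscapes, again in finite dimension. The infinite-dimensional version of the method (Funaki, 1995) uses a spectral gap. Measured Hessians, however, have eigenvalues that accumulate at zero, often as a power law (Ghorbani et al., 2019; Xie et al., 2022). On every time scale some modes are then still relaxing.

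In this paper we prove a limit theorem for such spectra, to our knowledge the first. The modes that are still relaxing turn out to supply the leading force. We show that this force lowers the prefactor of the power law, locate the noise exponent at which the classical answer returns, and deduce a compression law for hidden representations. We work in continuous time, with the dimension of the body fixed and the width of the readout growing.

## 2 Main Theorem

The parameters are $\theta=(y,a)$, with a body $y\in\mathbb R^k$ and a readout $a$ in a real separable Hilbert space $\mathcal H$. Let $\Lambda$ be a positive, injective, trace-class operator with eigenvalues $\lambda_1\ge\lambda_2\ge\dots$. The readout computes the function $u=\Lambda^{1/2}a$.

Let $Z$ be a compact metric space, and let $f\mapsto M_f$ be a unital algebra homomorphism from $C(Z)$ into the bounded self-adjoint operators on $\mathcal H$. The main example is multiplication on $L^2(Z)$. The loss is

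$$L(\theta)=L_0(y)+\tfrac12\langle w,M_{g_y}w\rangle,\qquad w=u-\Lambda b(y).\tag{1}$$

**Assumption A (valley).** The maps $L_0$, $b$ and $g$ from $\mathbb R^k$ to $\mathbb R$, $\mathcal H$ and $C(Z)$ are smooth, and $g_y>0$. Both $L_0$ and $\nabla L_0$ vanish on a smooth, properly embedded submanifold $\mathcal V\subseteq\mathbb R^k$, and $\nabla^2L_0$ is positive definite on its normal spaces. The case $\mathcal V=\mathbb R^k$ is allowed.

**Assumption B (power law).** There are $p\in(0,1)$ and a finite nonzero measure $\nu$ on $Z$ such that, for each $f\in C(Z)$, as $\varepsilon\to0$,

$$\varepsilon^p\operatorname{tr}\big[M_f\mathbf 1\{\Lambda>\varepsilon\}\big]\to\int f\,d\nu,\qquad \big\|[M_f,\Lambda(\Lambda+\varepsilon)^{-1}]\big\|\to0.$$

In particular $\lambda_i\asymp i^{-1/p}$.

The *floor* of the valley consists of the minima $\theta^*(y)=(y,\Lambda^{1/2}b(y))$ with $y\in\mathcal V$. It induces a metric $G$ on $\mathcal V$, whose gradient we denote by $\operatorname{grad}$. Let $H(y)=\nabla^2L(\theta^*(y))$. Its readout block is $H_a(y)=\Lambda^{1/2}M_{g_y}\Lambda^{1/2}$.

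**Lemma 1.** *For $y\in\mathcal V$,*

$$\lim_{\varepsilon\to0}\varepsilon^p\,\#\{\text{eigenvalues of }H(y)\text{ above }\varepsilon\}=\mathcal W(y):=\int g_y^p\,d\nu .$$

The proof is in Appendix A.1. Such Weyl laws are classical for integral operators (Widom, 1963). The $i$-th eigenvalue is asymptotic to $(\mathcal W(y)/i)^{1/p}$, and we call $\mathcal W$ the *Weyl constant*.

When $y$ is near $\mathcal V$ and $w$ is small, we define the *foot point* $Y\in\mathcal V$ as the solution near $y$ of

$$(y-Y)\cdot\xi+\langle u-\Lambda b(Y),Db(Y)\xi\rangle=0\quad\text{for all }\xi\in T_Y\mathcal V.\tag{2}$$

This says that $\theta-\theta^*(Y)$ is normal to the floor. On the floor, the derivative of (2) in $Y$ is $-G$. By the implicit function theorem, $Y$ is a smooth function of $(y,u)$.

A network of width $N$ uses the first $N$ eigenvectors of $\Lambda$. Let $\Pi$ be the projection onto their span, extended by the identity on $\mathbb R^k$. Training follows

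$$d\theta=-\Pi\nabla L(\theta)\,dt+\sqrt{2T}\,\Pi H(Y)^{\alpha/2}\,dB_t,\tag{3}$$

where $B$ is a standard cylindrical Brownian motion and $H^0=I$. This is a finite-dimensional SDE with continuous coefficients, and our results apply to any solution. The case $\alpha=0$ is isotropic noise. We always start in the range of $\Pi$, with $\theta(0)\to\theta^*(y_0)$ as $T\to0$ for some $y_0\in\mathcal V$.

For $0\le\alpha<p$, put $q=p-\alpha$ and consider the following equation on $\mathcal V$, with $\bar y(0)=y_0$:

$$\begin{aligned}\bar y'(t)&=-\frac12\int_Z\operatorname{grad}g_{\bar y(t)}(z)\,V_t(z)\,\nu(dz),\\ V_t&=2^qp\,\Gamma(1-q)\int_0^t g_{\bar y(s)}^\alpha\Big(\int_s^tg_{\bar y(s')}\,ds'\Big)^{q-1}ds.\end{aligned}\tag{4}$$

On compact sets the inner integral is at least $c(t-s)$. Hence the right side is Lipschitz in the past path, for the supremum norm, with constant $Ct^q$. Picard iteration gives a unique maximal solution, which is global if it stays in a compact set.

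**Theorem 1.** *Let $\alpha=0$ and $\varepsilon=T^{1/(1+p)}$. Let $T\to0$ with $N\varepsilon^p\to\infty$.*

*(i) For every $t_1$ below the lifetime of $\bar y$,*

$$\sup_{t\le t_1}\Big(|y(t/\varepsilon)-\bar y(t)|+|L(\theta(t/\varepsilon))|\Big)\to0\quad\text{in probability.}$$

*(ii) With $\gamma=2^{p-1}\Gamma(1-p)/p$,*

$$\mathcal W(\bar y(t))+\int_0^t\frac{|\bar y'(s)|_G^2}{\gamma s^p}\,ds\le\mathcal W(y_0).$$

*Unless $y_0$ is a critical point of $\mathcal W$, we have $\mathcal W(\bar y(t))<\mathcal W(y_0)$ for all $t>0$.*

*(iii) If $\bar y$ stays in a compact set, then $\int_1^\infty|\operatorname{grad}\mathcal W(\bar y(t))|_G^2\,dt/t<\infty$. In particular, $\bar y$ accumulates at a critical point of $\mathcal W$.*

The time scale has a simple explanation. By time $t$, about $t^p$ modes have heated up, and each exerts a force of order $T$. The displacement $Tt^{1+p}$ reaches order one long before diffusion does. The force comes from modes whose relaxation time is comparable to $t$, which is why (4) remembers its past. Transient fluctuation forces on fixed boundaries are known in the physics of the thermal Casimir effect (Dean & Gopinathan, 2010). Here the force also moves the body, which changes the fluctuations in turn.

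### 2.1 Models That Satisfy the Assumptions

#### 2.1.1 The diagonal valley

Take $\mathcal H=\ell^2$, $\lambda_i=i^{-1/p}$, $b=0$, $L_0=0$ and $M_f=\operatorname{diag}(f(z_i))$, where $(z_i)$ is equidistributed with respect to a probability measure $\nu$. Then

$$L=\tfrac12\sum_i i^{-1/p}g_y(z_i)\,a_i^2 .$$

This is the normal form of Wei & Schwab with a power-law spectrum. Assumption B is immediate.

#### 2.1.2 A network with a kernel readout

Let the body map a random input to a representation $Z_y$ in the torus $Z=\mathbb T^D$, with density $g_y$ relative to normalized Haar measure. Let $\Lambda=(1-\Delta)^{-\beta}$ on $L^2(\mathbb T^D)$, with $\beta>D/2$. The readout is then a layer of Fourier features of a Matérn kernel. For a square-integrable label $\mathsf Y$, put $u_y^*(z)=\mathbb E[\mathsf Y\mid Z_y=z]$. Then

$$\tfrac12\mathbb E\big(u(Z_y)-\mathsf Y\big)^2=\tfrac12\mathbb E\operatorname{Var}(\mathsf Y\mid Z_y)+\tfrac12\int(u-u_y^*)^2g_y\,dz .$$

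Suppose $g_y(z)>0$ and $u_y^*(z)$ are smooth in $(y,z)$. Up to a constant, this loss is exactly (1) with $b(y)=(1-\Delta)^\beta u^*_y$. Assumption A holds if the most predictive bodies form a nondegenerate manifold of minima. If the body is invertible for every $y$, then $\mathcal V=\mathbb R^k$. The floor may be curved, and the Hessians at different points need not commute.

Assumption B holds with $p=D/(2\beta)$ and $\nu=\omega_D\,dz$, where $\omega_D$ is the volume of the unit ball. Indeed, the trace equals $\int f\,dz$ times the number of $j\in\mathbb Z^D$ with $(1+|j|^2)^{-\beta}>\varepsilon$.

For the commutator it suffices, by density, to take $f=e^{il\cdot z}$. Its norm is $\sup_j|h(j+l)-h(j)|$, where $h(j)=(1+\varepsilon(1+|j|^2)^\beta)^{-1}$. For large $|j|$ this difference is small uniformly in $\varepsilon$. For bounded $j$ both terms tend to one.

### 2.2 Proof of Theorem 1

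We prove (i) for every $0\le\alpha<p$, with $\varepsilon=T^{1/(1+q)}$, since Section 3 needs this.

The proof follows the distribution of the residual over $z\in Z$ and the rescaled eigenvalue $\kappa=\lambda/\varepsilon$, in the spirit of the defect measures of Tartar (1990) and Gérard (1991). Write $\varphi_\varepsilon=\varphi(\Lambda/\varepsilon)$ for $\varphi\in C[0,\infty]$. Let $\mathcal S$ be the span of the products $f(z)\varphi(\kappa)$, and extend $\operatorname{Op}(f\varphi)=M_f\varphi_\varepsilon$ linearly. Let $\mu=\nu\otimes p\kappa^{-p-1}d\kappa$. Appendix A.1 proves the following lemma.

**Lemma 2.** *(a) For $\sigma,\sigma'\in\mathcal S$, we have $\limsup\|\operatorname{Op}(\sigma)\|\le\|\sigma\|_\infty$. Moreover, $\operatorname{Op}(\sigma)^*-\operatorname{Op}(\sigma)$ and $\operatorname{Op}(\sigma)\operatorname{Op}(\sigma')-\operatorname{Op}(\sigma\sigma')$ tend to zero in norm.*

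*(b) For $\sigma\in\mathcal S$ and $\psi\in C_c(0,\infty)$, locally uniformly in $y\in\mathcal V$,*

$$\varepsilon^p\operatorname{tr}\big[\operatorname{Op}(\sigma)\,\psi_\varepsilon\big((H(y)/\varepsilon)^\alpha\big)_a\psi_\varepsilon\big]\to\int\sigma\psi^2(\kappa g_y)^\alpha\,d\mu .$$

**Notation.** Speed up time by $1/\varepsilon$ and put $\delta=T/\varepsilon=\varepsilon^q$. The width condition says that $\lambda_{N+1}=o(\varepsilon)$. Set

$$\begin{gathered}n=y-Y,\quad e=u-\Lambda b(Y),\quad d=\operatorname{dist}(y,\mathcal V),\quad M=M_{g_y},\\ \rho^2=d^2+\|w\|^2,\quad r=w/\sqrt\varepsilon,\quad E=\rho^2/\varepsilon .\end{gathered}$$

Choose a relatively compact open set $U\subseteq\mathcal V$ containing $\bar y([0,t_1])$, and a small $\eta>0$. Let $\tau$ be the first time that $Y\notin U$, or $\rho=\eta$, or $t=t_1$. All estimates are for $t\le\tau$.

Constants do not depend on $T$, $N$ or the parameter $R$ below. The symbol $o_P(1)$ denotes a term that tends to zero in probability, uniformly in $t\le\tau$. The $o(1)$ and $o_P(1)$ terms may depend on $R$ and on test functions. The functions $g_y$ involved form a precompact set, so commutator estimates for $M$ are uniform in $y$.

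Since $Y$ is Lipschitz, $|n|+\|e\|\asymp\rho$. Also $L\asymp\rho^2$. The point of $\mathcal V$ nearest to $y$ is within $O(\rho)$ of $Y$. Expanding $L_0$ at that point gives, for unit $\xi\in T_Y\mathcal V$,

$$\xi\cdot\nabla L_0(y)=O(d\rho),\qquad n\cdot\nabla L_0(y)\ge cd^2-C\rho^3.\tag{5}$$

The drift of $(y,u)$ is $-\varepsilon^{-1}(\nabla_yL,\ \Pi\Lambda Mw)$, where

$$\nabla_yL=\nabla L_0(y)-Db(y)^*\Lambda Mw+\tfrac12\langle w,M_{\nabla g_y}w\rangle.\tag{6}$$

Let $S=I\oplus\Lambda^{1/2}$. Then $H\preceq CS^2$, so $H^\alpha\preceq CS^{2\alpha}$ by operator monotonicity. The noise in $(y,u)$ therefore has covariance rate at most $C\delta S^{2+2\alpha}$, whose trace is $O(\delta)$.

**Step 1: the motion of the foot point.** The gradient drift lowers $L$, while the Itô correction and the quadratic variation of $L$ are $O(\delta)$. Hence

$$\rho=o_P(1).\tag{7}$$

Differentiating (2) along a vector $(\dot y,\dot u)$ gives

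$$\big(G+O(\rho)\big)[\dot Y,\xi]=\dot y\cdot\xi+\langle\dot u,Db(Y)\xi\rangle.\tag{8}$$

For $(\dot y,\dot u)=(\nabla_yL,\Pi\Lambda Mw)$, the right side is

$$\xi\cdot\nabla L_0+\big\langle Mw,\big(\Pi\Lambda Db(Y)-\Lambda Db(y)\big)\xi\big\rangle+\tfrac12\langle w,M_{\xi\cdot\nabla g_y}w\rangle .$$

The first term is $O(d\rho)$ and the second is $O(\rho\|\Lambda Mw\|+\lambda_{N+1}\rho)$. The Itô correction and the quadratic variation of $Y$ are $O(\delta)$. Thus

$$\begin{aligned}Y_t={}&y_0-\frac12\int_0^t\langle r,M_{\operatorname{grad}g_Y}r\rangle\,ds\\&+\int_0^tO\Big(\sqrt E\,\big(d/\sqrt\varepsilon+\|\Lambda Mr\|\big)+\rho E+\rho\Big)ds+o_P(1).\end{aligned}\tag{9}$$

In particular, the gradient drift moves $Y$ at speed $O(E+\rho)$.

**Step 2: an estimate that replaces the spectral gap.** For fixed $R>0$, put $P=(\Lambda+R\varepsilon)^{-1}$ and $\chi=\Lambda P$, and define

$$\Phi_R=|n|^2+\langle e,Pe\rangle,\qquad \mathcal D_R=d^2/\varepsilon+\|\chi^{1/2}r\|^2 .$$

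Thus $\Phi_R$ is the squared distance to the floor, with modes softer than $R\varepsilon$ discounted. Initially $\Phi_R\le\|\theta-\theta^*(Y)\|^2\to0$. From $e-w=\Lambda(b(y)-b(Y))$ and $I=\chi+R\varepsilon P$ we get

$$\langle w,Pw\rangle\le C\Phi_R,\qquad E\le\mathcal D_R+CR\,\Phi_R.\tag{10}$$

With $Y$ held fixed, the gradient drift changes $\Phi_R$ at the rate

$$-\frac2\varepsilon\big[n\cdot\nabla_yL+\langle\Pi\chi e,Mw\rangle\big].$$

Now $e=w+\Lambda Db(y)n+O(\rho^2)$, $\|\Pi\chi-\chi\|\to0$ and $\|\chi\Lambda-\Lambda\|\le R\varepsilon$. The term $\langle\Lambda Db(y)n,Mw\rangle$ therefore cancels against the middle term of (6). The bracket equals

$$n\cdot\nabla L_0+\langle\chi w,Mw\rangle+O(\rho^3)+o(1)\rho^2 .$$

By Lemma 2(a), $\langle\chi w,Mw\rangle\ge c\|\chi^{1/2}w\|^2-o(1)\|w\|^2$. The derivative of $\Phi_R$ in $Y$ is $O(\rho)$, so the motion of $Y$ adds $O(\rho(E+1))$ to the rate.

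For the Itô term, write

$$\Phi_R=\langle u,Pu\rangle+|y-Y|^2-2\langle u,\chi b(Y)\rangle+\langle\Lambda b(Y),\chi b(Y)\rangle .$$

All terms after the first have bounded second derivatives in $(y,u)$. Since $\lambda_i\le Ci^{-1/p}$ and $\alpha<p$, the first contributes at most

$$C\delta\sum_i\frac{\lambda_i^{1+\alpha}}{\lambda_i+R\varepsilon}\le C\delta\,(R\varepsilon)^{-q}=CR^{-q}.$$

Together with (5), this gives

$$d\Phi_R\le\big[-c\,\mathcal D_R+CR^{-q}+(C\rho+o(1))(E+1)\big]dt+d\mathcal N_t,$$

where the martingale $\mathcal N$ has quadratic variation rate at most $C\delta(\Phi_R+1)$.

First take $R=1$. For small $\eta$, (10) and Gronwall's inequality bound $\mathbb E\,\Phi_1(t\wedge\tau)$ and $\mathbb E\int_0^\tau E\,dt$. Since $\Phi_R\le\max(1,R^{-1})\Phi_1$, we get $\mathcal N=o_P(1)$ for every $R$. Using (7), we conclude that

$$\sup_{t\le\tau}\Phi_R+\int_0^\tau\mathcal D_R\,dt\le CR^{-q}+o_P(1)\qquad\text{for every }R>0.\tag{11}$$

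This controls both ends of the spectrum. Let $R>1$, and let $\varphi\in C_c(0,\infty)$ take values in $[0,1]$ and equal one on $[1/R,R]$. Then

$$(1-\varphi)^2\le\frac{2\kappa}{\kappa+R}+\frac{2/R}{\kappa+1/R}.$$

Applying (10) and (11) at $R$ and at $1/R$ yields

$$\int_0^\tau\|(1-\varphi_\varepsilon)r\|^2dt\le C(R^{-q}+R^{q-1})+o_P(1).\tag{12}$$

**Step 3: the modes that are still relaxing.** Fix such a $\varphi$ and put $v=\varphi_\varepsilon r$. By (10), $\|v\|^2\le C_\varphi\Phi_1$. Since $\|\varphi_\varepsilon\Lambda b(y)\|=O(\varepsilon)$, we have $v=\varphi_\varepsilon u/\sqrt\varepsilon+O(\sqrt\varepsilon)$. For small $T$ we also have $\varphi_\varepsilon\Pi=\varphi_\varepsilon$.

Choose $\tilde\kappa\in C_c(0,\infty)$ equal to $\kappa$ on the support of $\varphi$, and put $K=M\tilde\kappa_\varepsilon$ and $\psi=\sqrt\kappa\,\varphi$. By Lemma 2(a), the drift of $\varphi_\varepsilon u/\sqrt\varepsilon$ is $-Kv$, up to an error of norm $o(1)\|r\|$. Its noise has covariance rate $2\varepsilon^p\psi_\varepsilon((H/\varepsilon)^\alpha)_a\psi_\varepsilon$, of norm $O(\varepsilon^p)$. For $\sigma\in\mathcal S$, Itô's formula and Lemma 2(b) give

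$$\begin{aligned}\langle v_t,\operatorname{Op}(\sigma)v_t\rangle={}&-\int_0^t\big\langle v,\big(K^*\operatorname{Op}(\sigma)+\operatorname{Op}(\sigma)K\big)v\big\rangle ds\\&+2\int_0^t\!\!\int\sigma\varphi^2\kappa^{1+\alpha}g_{Y_s}^\alpha\,d\mu\,ds+o_P(1).\end{aligned}\tag{13}$$

**Step 4: identification of the limit.** Suppose (i) fails. By (7), there are $c_0>0$ and a sequence $T\to0$ along which the event

$$\Big\{\tau<t_1\ \text{ or }\ \sup_{t\le\tau}|Y_t-\bar y(t)|>c_0\Big\}$$

has probability at least $c_0$. Restrict $R$ to integer powers of two, choose one $\varphi$ for each $R>1$, and restrict $\sigma$ to a countable dense subset of $\mathcal S$. Only countably many $o_P(1)$ terms remain. Along a subsequence we can then pick one sample path in the event for each $T$, so that all these terms tend to zero. The rest of the argument is deterministic.

By (9)–(11), for every $R$,

$$|Y_t-Y_s|\le C(R^{-q}+R^{1-q}|t-s|)+o(1).$$

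Along a further subsequence, $\tau\to\bar\tau$ and $Y_{\cdot\wedge\tau}$ converges uniformly to a continuous path $\hat y$. The same holds for $y_{\cdot\wedge\tau}$.

The left side of (13) is Lipschitz in $t$, up to $o(1)$. By a diagonal argument and Lemma 2(a), we may assume that it converges to $\int\sigma\,dm_t$ for all $\sigma\in\mathcal S$ and $t<\bar\tau$. Here the $m_t$ are uniformly bounded signed measures on $Z\times[0,\infty]$. Passing to the limit in (13),

$$m_t=\int_0^t\big(-2\tilde\kappa\,g_{\hat y(s)}\,m_s+2\varphi^2\kappa^{1+\alpha}g_{\hat y(s)}^\alpha\,\mu\big)ds .$$

By Gronwall's inequality in total variation, the only solution is

$$m_t=2\varphi^2\kappa^{1+\alpha}\Big[\int_0^tg^\alpha_{\hat y(s)}\exp\Big(-2\kappa\int_s^tg_{\hat y(s')}ds'\Big)ds\Big]\mu .$$

We remove the cutoff $\varphi$ using (12) and Cauchy–Schwarz. Since

$$\int_0^\infty2\kappa^{1+\alpha}e^{-2\kappa A}\,p\kappa^{-p-1}d\kappa=2^qp\,\Gamma(1-q)A^{q-1},$$

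the first integral in (9) converges to $\int_0^t\int\operatorname{grad}g_{\hat y(s)}V_s\,d\nu\,ds$, with $V$ computed from $\hat y$.

Lemma 2(a) gives $\|\Lambda M(1-\chi)\|\to0$, so $\|\Lambda Mr\|\le C\|\chi^{1/2}r\|+o(1)\|r\|$. By (11) and Cauchy–Schwarz, the second integral in (9) is at most $CR^{-q/2}+o(1)$ for every $R$. Hence it tends to zero.

So $\hat y$ solves (4) on $[0,\bar\tau]$ and equals $\bar y$ there. Then $Y_\tau\in U$ and $\rho_\tau<\eta$ for small $T$, which forces $\tau=t_1$. This contradicts the choice of paths and proves (i).

**Step 5: decrease of the Weyl constant.** Now let $\alpha=0$. We add a history term to $\mathcal W$, as is done for materials with memory (Dafermos, 1970). Write $g_t=g_{\bar y(t)}$. For $x\in[0,1)$, let

$$\bar g(x,t)=\frac1{(1-x)t}\int_{xt}^tg_s\,ds,\qquad\omega(x)=p(1-x)^{p-1}.$$

The weight $\omega$ is an increasing probability density. Equation (4) becomes

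$$\bar y'=-\gamma t^pF_t,\qquad F_t=\iint p\,\bar g^{\,p-1}\operatorname{grad}g_{\bar y(t)}\ \omega\,dx\,d\nu .$$

By concavity, $J(g,\bar g)=\bar g^{\,p}+p\bar g^{\,p-1}(g-\bar g)-g^p$ is nonnegative. Put $\mathcal J_t=\iint J(g_t,\bar g)\,\omega\,dx\,d\nu$. Then

$$\frac d{dt}\big(\mathcal W(\bar y(t))+\mathcal J_t\big)=\langle F_t,\bar y'\rangle_G+\iint\partial_{\bar g}J\ \partial_t\bar g\ \omega\,dx\,d\nu .$$

Direct differentiation gives

$$t\,\partial_t\bar g=x\,\partial_x\bar g+\frac{g_t-\bar g}{1-x},\qquad\partial_{\bar g}J=p(1-p)\bar g^{\,p-2}(\bar g-g_t).$$

The term $(g_t-\bar g)/(1-x)$ therefore makes a nonpositive contribution. We integrate the other term by parts. The boundary terms vanish, because $J=O((1-x)^2)$ near $x=1$, and so

$$\int_0^1x\omega\,\partial_xJ\,dx=-\int_0^1(x\omega)'J\,dx\le-\int_0^1\omega J\,dx .$$

Hence

$$\frac d{dt}\big(\mathcal W(\bar y(t))+\mathcal J_t\big)\le-\gamma t^p|F_t|_G^2-\frac{\mathcal J_t}t.\tag{14}$$

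As $t\to0$, we have $\mathcal J_t\to0$ and $F_t\to\operatorname{grad}\mathcal W(y_0)$. Integrating (14) proves (ii).

On a compact set $J\ge c(g-\bar g)^2$, so $|F_t-\operatorname{grad}\mathcal W(\bar y(t))|_G^2\le C\mathcal J_t$. Both terms on the right of (14) are integrable, because $\mathcal W+\mathcal J\ge0$. This proves (iii). ∎

## 3 Optimization Dynamics beyond Isotropic Noise

The rule of Wei & Schwab assigns the regularizer $\operatorname{tr}H^\alpha$ to the covariance $H^\alpha$. We show that the rule holds without a gap down to $\alpha=p$, and describe what happens below.

**Theorem 2.** *Let $T\to0$ with $N\varepsilon^p\to\infty$, for the following choices of $\varepsilon$.*

*(a) If $0<\alpha<p$ and $\varepsilon=T^{1/(1+p-\alpha)}$, then Theorem 1(i) holds with $\bar y$ given by (4). The constant solutions are exactly the critical points of $\mathcal W$. Every other solution starts in the direction $-\operatorname{grad}\mathcal W$, and the limit of any solution that converges as $t\to\infty$ is a critical point of $\mathcal W$.*

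*(b) If $p<\alpha\le1$ and $\varepsilon=T$, then Theorem 1(i) holds with*

$$\bar y'=-\frac1{2\alpha}\operatorname{grad}\operatorname{tr}H(\bar y)^\alpha .$$

By Lemma 1, $(\alpha-p)\operatorname{tr}H^\alpha\to p\mathcal W$ as $\alpha\downarrow p$. Thus the regularizer changes with $\alpha$ until it reaches $\mathcal W$, and lowering $\alpha$ further leaves the rest points unchanged.

*Proof.* (a) Convergence was proved in Section 2.2. If $\bar y$ is constant and equal to $y$, the right side of (4) is $-c_qt^q\operatorname{grad}\mathcal W(y)$, where $c_q=2^{q-1}\Gamma(1-q)/q$. By dominated convergence, $t^{-q}\bar y'(t)\to-c_q\operatorname{grad}\mathcal W(y)$ whenever $\bar y(t)\to y$, as $t\to0$ or as $t\to\infty$. The claims follow.

(b) We keep the notation and the stopping time of Section 2.2, now with $\delta=1$. Appendix A.2 shows that $\operatorname{tr}H^\alpha$ is smooth.

Write $L(\theta)=\ell(S\theta)$, where $\ell$ is smooth. Then $H=SQS$, with $Q=\nabla^2\ell$ evaluated on the floor. The vector $x=\theta-\theta^*(Y)$ is normal to the floor, and $\|Sx\|\asymp\rho$. From $L\asymp\rho^2$ and scaling, every normal vector $x'$ satisfies

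$$\langle x',Hx'\rangle\ge c\|Sx'\|^2.\tag{15}$$

Since $H^\alpha\preceq CS^{2\alpha}$ and $S^{2\alpha}$ is now trace class, $\Pi H^\alpha\Pi\to H^\alpha$ uniformly in trace norm. The range of $H^\alpha$ is normal, and $Y$ is constant along normal directions. So the Itô correction and the quadratic variation of $Y$ are $o(1)$.

The Hessian annihilates tangent vectors of the floor. Therefore (8) and a second-order expansion of $\nabla\ell$ give

$$Y_t=y_0-\frac1{2\varepsilon}\int_0^t\langle x,(\operatorname{grad}H)x\rangle\,ds+\int_0^tO(\rho E+\rho)\,ds+o_P(1).\tag{16}$$

The function $\theta\mapsto\|x\|^2$ has gradient $2x$. Also $\langle x,(I-\Pi)\nabla L\rangle=O(\lambda_{N+1}\rho)$, because $\Pi\theta=\theta$. Hence

$$d\|x\|^2=\Big[-\frac2\varepsilon\langle x,Hx\rangle+2\operatorname{tr}H^\alpha+O(\rho E)+o(1)\Big]dt+d\mathcal N_t.\tag{17}$$

For small $\eta$, (15) and (17) bound $\mathbb E\|x_{t\wedge\tau}\|^2$ and $\mathbb E\int_0^\tau E\,dt$. In particular $\mathbb E\int_0^\tau\rho^2dt=O(\varepsilon)$. The quadratic variation rate of $\mathcal N$ is at most $C\|S^\alpha x\|^2\le C\rho^{2\alpha}\|x\|^{2-2\alpha}$, so $\mathcal N=o_P(1)$ by Hölder's inequality.

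The loss has drift at most $C$ and quadratic variation rate at most $C\rho^2$. Averaging over a preceding time interval of any fixed length $h$ gives

$$\sup_{t\le\tau}L\le L(\theta(0))+h^{-1}\int_0^\tau L\,dt+Ch+o_P(1).$$

So $\rho=o_P(1)$ again.

Let $A=SA_0(Y)S$, where $A_0$ is a smooth family of bounded self-adjoint operators. The process $Sx$ has drift $-\varepsilon^{-1}SHx+O(E+1)$. Its covariance rate is $2SH^\alpha S$, up to $o(1)$ in trace norm. Itô's formula for $\langle x,Ax\rangle=O(\rho^2)$ gives

$$\int_0^t\Big(\frac1\varepsilon\langle Ax,Hx\rangle-\operatorname{tr}(AH^\alpha)\Big)ds=o_P(1).\tag{18}$$

This is a time-averaged form of the fluctuation-dissipation relation of Yaida (2019).

Fix $R>0$. The identity $Se^{-sH}=e^{-sS^2Q}S$ shows that the two choices of $A$ below have the required form. First take $A=I-e^{-2RH}$ and combine (18) with (17). This gives

$$\frac1\varepsilon\int_0^\tau\langle x,He^{-2RH}x\rangle\,ds\le t_1\zeta_R+o_P(1),\qquad\zeta_R=\sup_{\overline U}\operatorname{tr}(H^\alpha e^{-2RH}).\tag{19}$$

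By Dini's theorem, $\zeta_R\to0$ as $R\to\infty$.

Next let $\partial$ be a component of $\operatorname{grad}$, and take $A=\int_0^Re^{-sH}(\partial H)e^{-sH}ds$. Let $f_R(0)=0$ and $f_R'(\lambda)=\lambda^{\alpha-1}(1-e^{-2R\lambda})$. Then

$$\begin{aligned}2\langle Ax,Hx\rangle&=\langle x,(\partial H)x\rangle-\langle e^{-RH}x,(\partial H)e^{-RH}x\rangle,\\2\operatorname{tr}(AH^\alpha)&=\operatorname{tr}\big(f_R'(H)\,\partial H\big)=\partial\operatorname{tr}f_R(H).\end{aligned}$$

By (15), $|\langle x',(\partial H)x'\rangle|\le C\langle x',Hx'\rangle$ for normal $x'$. This has two consequences. The term containing $e^{-RH}x$ is controlled by (19). Also, evaluating the trace in an eigenbasis of $H$ shows that $\partial\operatorname{tr}f_R(H)$ converges uniformly as $R\to\infty$, with error $O(\zeta_R)$. Its limit is $\alpha^{-1}\partial\operatorname{tr}H^\alpha$, because $f_R(\lambda)\uparrow\lambda^\alpha/\alpha$.

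Substituting into (16) and letting $R\to\infty$, we obtain

$$Y_t=y_0-\frac1{2\alpha}\int_0^t\operatorname{grad}\operatorname{tr}H(Y_s)^\alpha\,ds+o_P(1).$$

Gronwall's inequality gives $Y-\bar y=o_P(1)$, and hence $\tau=t_1$ with probability tending to one. ∎

## 4 Extended Analysis and Examples

### 4.1 Isotropic Noise Can Raise the Determinant

In the diagonal valley of Section 2.1.1, let $k=1$ and $y_0=0$, and let $z_i$ alternate between two points. At these points let $g_y$ equal $3^{1/p}e^y$ and $e^{-2y}$. Then

$$\mathcal W(y)=\tfrac12\big(3e^{py}+e^{-2py}\big)$$

is convex and coercive, with $\mathcal W'(0)>0$. By Theorem 1(ii), the solution is global and $\bar y(t)<0$ for all $t>0$.

For even $N$, the product of the nonzero Hessian eigenvalues of the width-$N$ model is proportional to $e^{-Ny/2}$. So at time $t/\varepsilon$, with probability tending to one, the determinant at the foot point has grown by a factor exponential in $N$. If one sends $T\to0$ at fixed width, the drift has the opposite sign.

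### 4.2 Compression of the Representation

Shwartz-Ziv & Tishby (2017) proposed that gradient noise compresses hidden representations once the data have been fitted. Saxe et al. (2018) gave evidence that this is not a general phenomenon. For the network of Section 2.1.2 we obtain a precise version. Let $h_p(Z_y)=\frac1{1-p}\log\int g_y^p\,dz$ be the Rényi entropy of the representation.

**Corollary 3.** *For that network, the limiting dynamics under isotropic noise stays among the most predictive bodies. Unless $y_0$ is a critical point of $h_p$ on $\mathcal V$, it satisfies $h_p(Z_{\bar y(t)})<h_p(Z_{y_0})$ for all $t>0$. It either leaves every compact set or accumulates at a critical point of $h_p$ on $\mathcal V$.*

*Proof.* Here $\mathcal W=\omega_D\exp((1-p)h_p)$, so Theorem 1 applies. ∎

Minimizing entropy subject to predictive power is the principle of the deterministic information bottleneck (Strouse & Schwab, 2017). Here it arises with a differential Rényi entropy, whose order is set by the decay of the Hessian spectrum.

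The effect depends on the noise. Let $(X_1,X_2)$ be uniform on $\mathbb T^2$, and let the label be a smooth function of $X_1$. Let the body keep $X_1$ and apply to the irrelevant coordinate $X_2$ a circle diffeomorphism whose output has density $e^{y\cos z}/I_0(y)$, where $I_0$ is the modified Bessel function. Then $b$ is constant and $\operatorname{tr}H=\operatorname{tr}\Lambda$. By Theorem 2(b), Hessian-aligned noise leaves $y$ fixed on the time scale $1/T$.

In the same model, $\mathcal W(y)=\pi I_0(py)/I_0(y)^p$. Since $\log I_0$ is strictly convex, $\mathcal W'(y)<0$ for $y>0$. Moreover, $\mathcal W(y)\asymp y^{(p-1)/2}$ as $y\to\infty$. Under isotropic noise, Theorem 1(ii) keeps a solution with $y_0>0$ above $y_0$, and part (iii) then shows that it is unbounded. The entropy of the irrelevant coordinate is therefore unbounded below along the trajectory.

## 5 Conclusion

When the Hessian spectrum follows a power law, the effect of noise depends on whether its total variance stays finite as the width grows. If it does, the spectral regularizers of Wei & Schwab remain correct without a gap. If it diverges as a power of the width, the modes that are still relaxing take over, and the motion is faster and has memory. For isotropic noise this motion lowers the Weyl constant, which for a kernel readout is an entropy of the representation.

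We have not treated the borderline $\alpha=p$ or a body whose dimension grows with the width. For $0<\alpha<p$ we have not proved an analogue of the inequality in Theorem 1(ii).

## A Appendix

We use two standard identities. Let $X\succeq0$ and $S\succeq0$, let $Q\succeq cI$ be bounded, and let $s>0$ and $0<\alpha<1$. Then

$$\begin{aligned}X^\alpha&=\frac{\sin\pi\alpha}\pi\int_0^\infty X(X+s)^{-1}s^{\alpha-1}ds,\\ SQS\,(SQS+s)^{-1}&=S\,(S^2+sQ^{-1})^{-1}S.\end{aligned}\tag{20}$$

### A.1 Proof of Lemmas 1 and 2

Complexify $\mathcal H$ and fix a sequence $\varepsilon\to0$. Bounded operator sequences, modulo those that tend to zero in norm, form a $C^*$-algebra with norm $\limsup\|\cdot\|$. Polynomials in $\kappa/(1+\kappa)$ are dense in $C[0,\infty]$. So by Assumption B, the classes of $M_f$ and $\varphi_\varepsilon$ commute.

It follows that $\operatorname{Op}$ extends to a $*$-homomorphism from $C(Z\times[0,\infty])$ to this algebra. Such a map is contractive, which proves Lemma 2(a). We say that a sequence *has symbol* $\sigma$ if its class is the image of $\sigma$. Symbols respect products, and continuous functions of self-adjoint sequences.

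*Traces.* Suppose $A_\varepsilon$ has rank $O(\varepsilon^{-p})$ and a symbol $\sigma$ that vanishes near $\kappa=0$. We claim that

$$\varepsilon^p\operatorname{tr}A_\varepsilon\to\int\sigma\,d\mu.\tag{21}$$

For $A_\varepsilon=M_f\varphi_\varepsilon$, this follows from Assumption B applied at the levels $\kappa\varepsilon$. In general, fix a cutoff $\varphi$ that vanishes near zero and equals one on the support of $\sigma$. Approximate $\sigma$ uniformly by $\sigma'\varphi$ with $\sigma'\in\mathcal S$. The difference $A_\varepsilon-\operatorname{Op}(\sigma')\varphi_\varepsilon$ has asymptotically small norm. Its rank is $O(\varepsilon^{-p})$, with a constant independent of $\sigma'$. This proves (21).

*Resolvents.* Let $y_\varepsilon\to y$, $M=M_{g_{y_\varepsilon}}$ and $X=(1+\Lambda/\varepsilon)^{-1}$. By (20),

$$H_a(H_a+s\varepsilon)^{-1}=(1-X)^{1/2}\big(1-X+sX^{1/2}M^{-1}X^{1/2}\big)^{-1}(1-X)^{1/2}.$$

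The operator being inverted is bounded and uniformly positive. So the left side has symbol $\kappa g_y/(\kappa g_y+s)$.

*Lemma 1.* Take $s=1$ and apply (21) to continuous functions of this operator that vanish near zero. Their rank is $O(\varepsilon^{-p})$, because $H_a\preceq C\Lambda$. Squeezing an indicator between such functions shows that $\varepsilon^p$ times the number of eigenvalues of $H_a$ above $\varepsilon$ tends to $\mu\{\kappa g_y>1\}=\mathcal W(y)$. The same holds for $H$, since $H-(0\oplus H_a)$ has rank at most $2k$.

*Lemma 2(b).* It suffices to argue along sequences $y_\varepsilon\to y$. For $\alpha=0$ the claim is (21). For $\alpha>0$, insert the first identity in (20), with $X=H/\varepsilon$.

For fixed $s$, replacing $H$ by $0\oplus H_a$ changes $H(H+s\varepsilon)^{-1}$ by an operator of rank at most $2k$ and norm at most one. By (21), the normalized trace at level $s$ therefore tends to

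$$\int\sigma\psi^2\frac{\kappa g_y}{\kappa g_y+s}\,d\mu .$$

That trace is bounded by $C\min(1,1/s)$, because $\psi_\varepsilon$ has rank $O(\varepsilon^{-p})$ and $\psi_\varepsilon(H_a/\varepsilon)\psi_\varepsilon$ is bounded. Dominated convergence in $s$ finishes the proof. ∎

### A.2 Smoothness of $\operatorname{tr}H^\alpha$ for $p<\alpha\le1$

For $\alpha=1$ this is clear from $H=SQS$. For $\alpha<1$, let $\tilde H$ be $H$ plus the orthogonal projection onto the tangent space of the floor. Then $\operatorname{tr}\tilde H^\alpha=\operatorname{tr}H^\alpha+\dim\mathcal V$.

Tangent vectors have the form $S(\xi,Db\,\xi)$, so $\tilde H=S\tilde QS$ with $\tilde Q$ smooth and bounded. By (15) and the density of the range of $S$, we have $\tilde Q\succeq cI$ on compact sets.

Put $R_s=(S^2+s\tilde Q^{-1})^{-1}$, so that $R_s\preceq C(S^2+s)^{-1}$ and $\|sR_s\|\le C$. Each derivative of $R_s$ in $y$ has the form $R_s^{1/2}B_sR_s^{1/2}$, with $B_s$ bounded uniformly in $s$. Each derivative of $\operatorname{tr}(SR_sS)$ is therefore at most $C\operatorname{tr}[S^2(S^2+s)^{-1}]$ in absolute value. This bound is integrable against $s^{\alpha-1}ds$, because $\operatorname{tr}S^{2\alpha}<\infty$. We may thus differentiate the trace of (20) under the integral any number of times. ∎
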